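\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Tight last-iterate bounds for the convergence of backward and forward SGD to a steady state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward SGD composes the updates of constant-stepsize stochastic gradient descent (SGD) in reverse order, and is known to converge when the updates are contractions. We treat general smooth convex losses. If SGD is bounded in mean square, the gradients along backward SGD converge almost surely, and so do the iterates when the objective is strictly convex. We then determine the dimension-free worst-case rate. After $T$ steps, the root-mean-square distance of the backward gradients from their limit is $\Theta(1/\log\log T)$. So is the distance of the expected loss of ordinary SGD from its plateau. The corresponding time averages converge at rate $\cO(1/\sqrt T)$.
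\end{abstract}

\section{Introduction}
Suppose that $F=\frac1n\sum_{z=1}^n f(\,\cdot\,;z)$ is an average of convex, $\beta$-smooth losses on $\bbR^d$. Fix a stepsize $\eta\in(0,2/\beta)$, write $\phi_z(x)=x-\eta\nabla f(x;z)$, and draw $z_1,z_2,\dots$ independently and uniformly from $[n]$. The updates can be composed in two orders:
\begin{equation}\label{eq:def}
x_T=\phi_{z_T}\circ\cdots\circ\phi_{z_1}(x_0),\qquad
b_T=\phi_{z_1}\circ\cdots\circ\phi_{z_T}(x_0).
\end{equation}
The first is ordinary, or \emph{forward}, SGD. The second is the \emph{backward SGD} of \citet{Dherin}. For each $T$ the two iterates have the same law, but their paths behave differently. In the presence of gradient noise, $x_T$ fluctuates forever. In contrast, \citet{Dherin} show that $b_T$ converges to a random point when the maps $\phi_z$ are uniform contractions, as they are for strongly convex losses. Their theory leaves open whether backward SGD converges for losses that are only convex, and how fast.

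The question of speed also concerns ordinary SGD. With a constant stepsize, its expected loss levels off at a plateau above $\min F$. Last-iterate bounds for convex losses consist of a decaying term and a noise term. The noise term is only an upper estimate of the plateau, so these bounds do not say when the plateau is reached. The exception is the interpolation regime, where the plateau is $\min F$ and the rate is $1/T$ up to logarithms. We show that the rate in general is $1/\log\log T$.

\subsection{Summary of contributions}
Theorem~\ref{thm:conv} shows that every loss gradient converges almost surely along backward SGD whenever the minimizers of $F$ form a nonempty bounded set. The iterates converge if $F$ is also strictly convex, and they can oscillate otherwise. Theorem~\ref{thm:upper} gives last-iterate rates for the backward gradients and for the forward expected loss. These rates involve no dimension, no curvature lower bound and no nondegeneracy of the noise. Theorem~\ref{thm:lower} shows that both rates are optimal in $T$ for every stepsize in $(0,2/\beta)$.

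For the upper bound, we delete a block of samples from the trajectory and vary the position of the block over $\log\log T$ scales. For the lower bound, we construct convex losses on which SGD uses its own noise to record the last $T$ samples. It can then count its steps exactly.

\subsection{Related work}
\noindent{\bf Backward iteration.}
Reversing a composition of random maps is a classical way to construct stationary laws \citep{Letac,ProppWilson,DiaconisFreedman}. Convergence is usually derived from contraction on average, monotonicity or coalescence. \citet{Dherin} proposed the reversed composition as an optimizer, and theirs is the closest work to Theorem~\ref{thm:conv}.

\medskip\noindent{\bf SGD as a Markov chain.}
Geometric convergence to a stationary law is known under strong convexity \citep{DDB}, and under dissipativity with nondegenerate noise \citep{Yu}. \citet{AltschulerTalwar} obtain polynomial mixing times for convex losses on a bounded domain when Gaussian noise is added to each step. \citet{HLS} prove convergence in distribution for random averaged maps on $\bbR^d$ that admit an invariant law. Their theorem covers forward SGD in our setting but gives no rate. We know of no earlier dimension-free last-iterate rate toward the steady state under convexity and smoothness alone.

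\medskip\noindent{\bf Last-iterate bounds.}
Bounds on $\bbE F(x_T)-\min F$ for smooth convex losses appear in \citet{Attia,Garrigos}. Under interpolation, \citet{SK} obtain $\cO((\log T)^3/T)$, and \citet{ZZ} save a factor $\log\log T$. We use a technique of \citet{ZZ}: they write SGD as a deterministic nonexpansive iteration on a space of square-integrable functions of the samples, and compare this iteration with a delayed copy. With noise, the two copies start a distance of the order of the noise apart. Our block deletions remove this term. The quantity we use to measure their effect is a variant of the dependence measure of \citet{Wu}. The lower bound uses the fact that projections can rotate a vector slowly with little loss of norm, as in \citet{Hundal}.

\section{Main results}

\subsection{Problem setup}
We write $|\cdot|$ for the Euclidean norm. Each $f(\,\cdot\,;z)$ is convex with a $\beta$-Lipschitz gradient, and $x_0$ is deterministic. Set
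\[
\delta=\min\{1,2-\eta\beta\},\qquad R^2=\sup_{k\ge0}\bbE|x_k-x_0|^2 .
\]
A \emph{steady state} is a square-integrable random vector $\xi=\xi(z_1,z_2,\dots)$ such that
\[
\xi(z_1,z_2,\dots)=\phi_{z_1}\big(\xi(z_2,z_3,\dots)\big)\quad\text{almost surely.}
\]
Its law is stationary for SGD. With $z_0$ a further independent uniform index, define
\[
\cG_T=\bbE\,|\nabla f(b_T;z_0)-\nabla f(\xi;z_0)|^2,\qquad F_\infty=\bbE F(\xi).
\]
Under interpolation, a common minimizer of the losses is a steady state. In that case $\cG_T$ is the mean squared stochastic gradient and $F_\infty=\min F$.

\subsection{Main results}
\begin{theorem}\label{thm:conv}
Suppose $R<\infty$, which holds whenever $\arg\min F$ is nonempty and bounded. Then there is a steady state with $\bbE|\xi-x_0|^2\le R^2$, and for all $T\ge1$,
\begin{equation}\label{eq:avg}
\sum_{k\ge0}\cG_k\le\frac{\beta R^2}{\delta\eta},\qquad
\Big|\frac1T\sum_{k=0}^{T-1}\bbE F(x_k)-F_\infty\Big|\le\frac{6R^2}{\eta\sqrt{\delta T}} .
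\end{equation}
Almost surely, $\nabla f(b_k;z)\to\nabla f(\xi;z)$ for every $z\in[n]$. If $F$ is strictly convex, then $b_k\to\xi$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, if $R<\infty$ and $T\ge16$,
\[
\cG_T\le\frac{C\beta R^2}{\delta^2\eta\,(\log\log T)^2},\qquad
|\bbE F(x_T)-F_\infty|\le\frac{CR^2}{\delta\eta\,\log\log T}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\beta>0$ and $\eta\in(0,2/\beta)$. There are $c>0$ and $T_0$, depending only on $\eta\beta$, with the following property. For every $T\ge T_0$, there are finitely many convex $\beta$-smooth losses on some $\bbR^d$, and a point $x_0$, such that $0<R<\infty$ and
\[
\cG_T\ge\frac{c\,\beta R^2}{\eta\,(\log\log T)^2},\qquad
\bbE F(x_T)-F_\infty\ge\frac{c\,R^2}{\eta\,\log\log T}.
\]
\end{theorem}

The upper bounds hold for any steady state $\xi$ and any $x_0$, with $R^2$ replaced by $\bbE|\xi-x_0|^2$. In particular, the limiting gradients and $F_\infty$ depend on neither choice.

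Strict convexity is needed only on an affine subspace that contains $x_0$ and is preserved by the updates. For losses $\ell_z(\ip{a_z,x})$ with each $\ell_z$ smooth and strictly convex, one can take $x_0+\operatorname{span}\{a_z\}$. Thus backward SGD converges for least squares and logistic regression, with any design, whenever $F$ attains its minimum.

Convexity alone does not make the iterates converge. Take $\eta=\beta=1$, and let the two losses be half the squared distances to $\{(s,t):s\le0\}$ and $\{(s,t):s+t\le0\}$. Start at $x_0=(2,0)$. Then $b_k=(0,0)$ if $z_k=1$, while $b_k=(0,-1)$ if $z_k=2$ and some earlier index is $1$. For this reason we measure convergence through gradients.

Section~\ref{sec:upper} proves Theorems~\ref{thm:conv} and~\ref{thm:upper}, Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conc} concludes.

\section{Upper bounds}\label{sec:upper}

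\subsection{Preliminaries}
Let $\kappa=(2-\eta\beta)/(\eta\beta)$. Co-coercivity of the gradient gives
\begin{equation}\label{eq:point}
|\phi_z(x)-\phi_z(y)|^2+\kappa\eta^2|\nabla f(x;z)-\nabla f(y;z)|^2\le|x-y|^2 .
\end{equation}
Let $\cH$ be the Hilbert space of square-integrable $\bbR^d$-valued functions of $(z_1,z_2,\dots)$, with norm $\|Y\|^2=\bbE|Y|^2$. Define
\[
(UY)(z_1,z_2,\dots)=Y(z_2,z_3,\dots),\qquad
\Gamma Y=\eta\nabla f(UY;z_1),\qquad \Phi Y=UY-\Gamma Y .
\]
The shift $U$ is a linear isometry that fixes constants. We have $b_k=\Phi^kx_0$, and the steady states are the fixed points of $\Phi$. Taking expectations in \eqref{eq:point} gives
\begin{equation}\label{eq:firm}
\|\Phi Y-\Phi Y'\|^2+\kappa\|\Gamma Y-\Gamma Y'\|^2\le\|Y-Y'\|^2 .
\end{equation}

\begin{lemma}\label{lem:exist}
If $\arg\min F$ is nonempty and bounded, then $R<\infty$. If $R<\infty$, there is a steady state with $\|\xi-x_0\|\le R$.
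\end{lemma}
\begin{proof}
Let $x^*$ be a minimizer and $\sigma=\max_z|\nabla f(x^*;z)|$. Since $\eta\beta<2$, co-coercivity and Young's inequality give constants $c_1,c_2>0$ with
\[
\bbE_z|\phi_z(x)-x^*|^2\le|x-x^*|^2-c_1\ip{\nabla F(x),x-x^*}+c_2 .
\]
The inner product is at least $F(x)-F(x^*)$, which grows at least linearly because $\arg\min F$ is bounded. Hence, for $x$ outside some ball, the increment $\iota_z=|\phi_z(x)-x^*|-|x-x^*|$ has mean at most $-c_3<0$. By \eqref{eq:point}, $\iota_z\le\eta\sigma$ for all $x$. Each index has probability $1/n$, so outside the ball the bounded variable $\max\{\iota_z,-n(c_3+\eta\sigma)\}$ also has mean at most $-c_3$. For small $\lambda>0$ we get $\bbE_ze^{\lambda\iota_z}\le1-\lambda c_3/2$ there. It follows that $\sup_k\bbE e^{\lambda|x_k-x^*|}<\infty$.

For the second claim we use the asymptotic center \citep{Edelstein}. The function $Y\mapsto\limsup_k\|b_k-Y\|^2$ is continuous and strongly convex on $\cH$, so it has a unique minimizer $\xi$. Applying $\Phi$ to $Y$ does not increase this function. Neither does projecting $Y$ onto the ball $\{\|Y-x_0\|\le R\}$, which contains every $b_k$. Both maps therefore fix $\xi$.
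\end{proof}

Fix this $\xi$ and put
\[
\Delta_k=b_k-\xi,\qquad D_k=\Gamma b_k-\Gamma\xi,\qquad
\rho^2=R^2\max\{1,\kappa^{-1}\}\le 2R^2/\delta .
\]
Then $\|D_k\|^2=\eta^2\cG_k$ and $\Delta_{k+1}=U\Delta_k-D_k$. Telescoping \eqref{eq:firm} yields
\begin{equation}\label{eq:energy}
\|\Delta_k\|\le R,\qquad \sum_{k\ge0}\|D_k\|^2\le R^2/\kappa\le\rho^2 .
\end{equation}
Since $UY$ is independent of $z_1$, we have $\bbE F(Y)=\bbE f(UY;z_1)$. By convexity,
\begin{equation}\label{eq:loss}
0\le\eta\big(\bbE F(x_k)-F_\infty\big)-\ip{\Gamma\xi,U\Delta_k}\le\ip{D_k,U\Delta_k}\le R\|D_k\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The first bound in \eqref{eq:avg} follows from \eqref{eq:energy}. For the second, let $\xi'=\xi-x_0$. Then $\Gamma\xi=U\xi'-\xi'$, so
\[
\ip{\Gamma\xi,U\Delta_k}=\ip{\xi',\Delta_k}-\ip{\xi',\Delta_{k+1}}-\ip{\xi',D_k}.
\]
Summing \eqref{eq:loss} gives
\[
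\eta\Big|\sum_{k<T}\big(\bbE F(x_k)-F_\infty\big)\Big|\le2R^2+2R\sum_{k<T}\|D_k\|\le4R\rho\sqrt T,
\]
which implies the second bound.

Since $\sum_k\cG_k<\infty$, the series $\sum_k|\nabla f(b_k;z)-\nabla f(\xi;z)|^2$ is almost surely finite for each $z$. So the gradients converge. Suppose now that $F$ is strictly convex. For each $t>0$, compactness gives
\[
m_t:=\min_{|v|=1}\ip{\nabla F(\xi+tv)-\nabla F(\xi),v}>0 .
\]
By monotonicity of $\nabla F$, $|b_k-\xi|\ge t$ implies $|\nabla F(b_k)-\nabla F(\xi)|\ge m_t$. Hence $b_k\to\xi$.
\end{proof}

\subsection{Deleting a block of samples}
Let $E_m$ be conditional expectation given $z_1,\dots,z_m$, and let $Q_m=\mathrm{Id}-E_m$. These are orthogonal projections of $\cH$. For $\ell,h\ge0$, define the linear isometry
\[
(V_\ell^hY)(z_1,z_2,\dots)=Y(z_1,\dots,z_\ell,z_{\ell+h+1},z_{\ell+h+2},\dots).
\]
The definitions and the independence of the samples give
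\begin{equation}\label{eq:comm}
\begin{gathered}
V_{\ell+1}^h\Phi=\Phi V_\ell^h,\qquad V_{\ell+1}^h\Gamma=\Gamma V_\ell^h,\qquad V_\ell^hU^\ell=U^{\ell+h},\\
E_mV_\ell^h=V_\ell^hE_m=E_m\quad(m\le\ell),\qquad E_{m+h}V_\ell^h=V_\ell^hE_m\quad(m\ge\ell).
\end{gathered}
\end{equation}
The influence of the deletion on the steady state is $I_h(\ell)=\|\xi-V_\ell^h\xi\|\le2R$. It is nonincreasing in $\ell$, because \eqref{eq:firm} and \eqref{eq:comm} imply
\begin{equation}\label{eq:infl}
I_h(\ell+1)^2+\kappa\|\Gamma\xi-V_{\ell+1}^h\Gamma\xi\|^2\le I_h(\ell)^2 .
\end{equation}

\begin{lemma}\label{lem:tail}
For every $m\ge1$, $\|Q_m\Gamma\xi\|\le\rho/\sqrt m$.
\end{lemma}
\begin{proof}
Let $\omega,\omega'$ be sample sequences that share their first $m$ entries and are independent afterwards. Then $\bbE|Y(\omega)-Y(\omega')|^2=2\|Q_mY\|^2$ for all $Y\in\cH$. Apply \eqref{eq:point} with index $z_1$ to $U\xi(\omega)$ and $U\xi(\omega')$. This gives
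\[
\|Q_m\xi\|^2+\kappa\|Q_m\Gamma\xi\|^2\le\|Q_mU\xi\|^2=\|Q_{m-1}\xi\|^2 .
\]
Since $\|Q_0\xi\|\le R$, we get $\sum_{m\ge1}\|Q_m\Gamma\xi\|^2\le\rho^2$. The terms of this series are nonincreasing.
\end{proof}

We use the scales and band projections
\[
L_j=2^{4^j},\qquad \Pi_j=E_{L_{j+2}}-E_{L_j}\qquad(j\ge0),
\]
so that $L_{j+1}=L_j^4$. Distinct bands whose indices have the same parity are orthogonal. Therefore
\begin{equation}\label{eq:bands}
\sum_{j=0}^{v-2}\|\Pi_jY\|^2\le2\|(E_{L_v}-E_0)Y\|^2 .
\end{equation}
The next lemma shows that a deletion affects essentially one band of $\xi$.

\begin{lemma}\label{lem:band}
Let $h\le L_j\le\ell\le L_{j+1}$ and $V=V_\ell^h$. Then $\|\Pi_jVY\|\le\|\Pi_jY\|$ for all $Y\in\cH$, and
\[
I_h(L_{j+1})\le\|\Pi_j(\xi-V\xi)\|+\rho/L_j\le2\|\Pi_j\xi\|+\rho/L_j .
\]
\end{lemma}
\begin{proof}
Put $m=L_{j+2}$. By \eqref{eq:comm}, $\Pi_jV=V(E_{m-h}-E_{L_j})$, which proves the first claim. Iterating $\xi=U\xi-\Gamma\xi$ and using $VU^\ell=U^{\ell+h}$ gives
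\[
\xi-V\xi=\sum_{i=0}^{\ell-1}VU^i\Gamma\xi-\sum_{i=0}^{\ell+h-1}U^i\Gamma\xi .
\]
If we replace $\Gamma\xi$ by $E_{m/2}\Gamma\xi$, the right side depends only on $z_1,\dots,z_m$, since $\ell+h\le m/2$. There are at most $3L_{j+1}$ terms, so Lemma~\ref{lem:tail} yields
\[
\|Q_m(\xi-V\xi)\|\le3L_{j+1}\,\rho\sqrt{2/m}=3\sqrt2\,\rho/L_{j+1}\le\rho/L_j .
\]
The lemma follows because $E_{L_j}(\xi-V\xi)=0$ and $I_h(L_{j+1})\le I_h(\ell)$.
\end{proof}

\subsection{Trajectory comparison}
Fix $T\ge16$. Let $N=T+1$, and let $J\ge1$ be the largest integer with $L_J\le T$. At each scale, we first find a time at which $\Delta_k$ barely depends on the most recent updates.

\begin{lemma}\label{lem:quiet}
For each $0\le j<J$, there is an integer $s_j\in[1,L_{j+1}-2L_j]$ such that $k=N-s_j$ satisfies
\[
\|(E_{L_j}-E_0)\Delta_k\|\le\frac{3\rho}{L_j},\qquad
\|\Delta_k-V_{L_j}^h\Delta_{k-h}\|\le\frac{6\rho}{L_j}\quad(0\le h\le L_j).
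\]
\end{lemma}
\begin{proof}
Write $L=L_j$. The $L^3/4$ choices $s=2L,4L,\dots,L^4/2$ give disjoint windows $[k-2L,k)$, where $k=N-s$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, one of them satisfies
\[
\sum_{i=k-2L}^{k-1}\|D_i\|\le\sqrt{2L\cdot4\rho^2/L^3}\le3\rho/L .
\]
By the recursion for $\Delta_k$, this sum bounds the norm of each of
\[
\Delta_k-U^L\Delta_{k-L},\qquad \Delta_k-U^{L+h}\Delta_{k-L-h},\qquad \Delta_{k-h}-U^L\Delta_{k-L-h}.
\]
Now use $(E_L-E_0)U^L=0$ and $V_L^hU^L=U^{L+h}$.
\end{proof}

Next we compare $b_N$ with a trajectory that skips $h$ samples. Their distance is close to the influence of the deletion at the time given by Lemma~\ref{lem:quiet}. At time $N$ it is still at least a later influence, up to an error in one band. Little dissipation can therefore occur in between.

\begin{lemma}\label{lem:compare}
Let $0\le j<J$ and $0\le h\le L_j$. Write $I_j=I_h(L_j)$ and $\epsilon_j=\|\Pi_j\Delta_N\|+\|\Pi_j\Delta_{N-h}\|$. Then
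\[
\|E_{L_j}(\Delta_N-\Delta_{N-h})\|^2+\frac\kappa2\big(\|D_T\|-\|D_{T-h}\|\big)^2
\le2(I_j^2-I_{j+1}^2)+2I_j\epsilon_j+\frac{50\rho^2}{L_j}.
\]
\end{lemma}
\begin{proof}
Let $k=N-s_j$, $\ell=L_j+s_j\in(L_j,L_{j+1}]$, $V=V_\ell^h$ and $Z=b_N-Vb_{N-h}$. By \eqref{eq:comm},
\[
b_N=\Phi^{s_j}b_k,\qquad Vb_{N-h}=\Phi^{s_j}V_{L_j}^hb_{k-h}.
\]
Apply \eqref{eq:firm} $s_j$ times and keep only the last gradient term. With Lemma~\ref{lem:quiet}, this gives
\begin{equation}\label{eq:Zup}
\|Z\|^2+\kappa\|\Gamma b_T-V\Gamma b_{T-h}\|^2\le\|b_k-V_{L_j}^hb_{k-h}\|^2\le(I_j+6\rho/L_j)^2 .
\end{equation}
On the other hand, $Z=(\xi-V\xi)+\Delta_N-V\Delta_{N-h}$. Thus $E_{L_j}Z=E_{L_j}(\Delta_N-\Delta_{N-h})$, and Lemma~\ref{lem:band} gives $\|\Pi_jZ\|\ge I_{j+1}-\epsilon_j-\rho/L_j$. The projections $E_{L_j}$ and $\Pi_j$ are orthogonal, and $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$. Hence
\begin{equation}\label{eq:Zlow}
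\|Z\|^2\ge\|E_{L_j}(\Delta_N-\Delta_{N-h})\|^2+I_{j+1}^2-2I_{j+1}(\epsilon_j+\rho/L_j).
\end{equation}
Finally, since $V$ is an isometry,
\[
\frac\kappa2\big(\|D_T\|-\|D_{T-h}\|\big)^2\le\frac\kappa2\|D_T-VD_{T-h}\|^2
\le\kappa\|\Gamma b_T-V\Gamma b_{T-h}\|^2+\kappa\|\Gamma\xi-V\Gamma\xi\|^2 .
\]
By \eqref{eq:infl}, the last term is at most $I_h(\ell-1)^2-I_h(\ell)^2\le I_j^2-I_{j+1}^2$. Combine this with \eqref{eq:Zup} and \eqref{eq:Zlow},zu using $I_{j+1}\le I_j\le2\rho$ and $L_j\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
For $0\le u\le J$, define $M_u\ge0$ by
\[
M_u^2=\max_{0\le h\le L_u}\Big\{\|E_{L_u}(\Delta_N-\Delta_{N-h})\|^2+\frac\kappa2\big(\|D_T\|-\|D_{T-h}\|\big)^2\Big\}.
\]
By \eqref{eq:energy}, $M_u\le3\rho$. For $v<J$ and $h\le L_{v+1}$, compare both $\Delta_{N-h}$ and $\Delta_{N-s_v}$ with $\Delta_N$. Lemma~\ref{lem:quiet} then gives
\begin{equation}\label{eq:fast}
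\|(E_{L_v}-E_0)\Delta_{N-h}\|\le2M_{v+1}+3\rho/L_v .
\end{equation}
So the errors $\epsilon_j$ are themselves controlled by $M$ at a larger scale. This leads to a recursion.

\begin{lemma}\label{lem:rec}
If $1\le r\le u$ and $u+2r+2\le J$, then
\[
M_u^2\le\frac{150\rho^2}{r^2}+\frac{46\rho}{r}\,M_{u+2r+2}.
\]
\end{lemma}
\begin{proof}
Fix $h\le L_u$, and note that $L_u\ge r^2$. By \eqref{eq:bands}, some $j\in[u,u+r)$ has $\|\Pi_j\xi\|^2\le2\rho^2/r$. Lemma~\ref{lem:band} and the monotonicity of the influence give
\[
I_{u+r}\le2\rho\sqrt{2/r}+\rho/r^2\le4\rho/\sqrt r .
\]
Let $v=u+2r+1$. By the Cauchy--Schwarz inequality, \eqref{eq:bands} and \eqref{eq:fast},
\[
\frac1r\sum_{j=u+r}^{u+2r-1}\epsilon_j\le2\sqrt{2/r}\,\big(2M_{v+1}+3\rho/r^2\big).
\]
Average Lemma~\ref{lem:compare} over these $r$ values of $j$. Each left side is at least the expression that defines $M_u^2$ at this $h$. The average of the right sides is at most
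\[
\frac{32\rho^2}{r^2}+\frac{16\sqrt2\,\rho}{r}\Big(2M_{v+1}+\frac{3\rho}{r^2}\Big)+\frac{50\rho^2}{r^2}.
\qedhere
\]
\end{proof}

We claim that
\begin{equation}\label{eq:M}
M_u\le\frac{1200\rho}{J-u+1}\qquad(J/2\le u\le J).
\end{equation}
The proof is by induction on $g=J-u$. For $g<16$, use $M_u\le3\rho$. For $g\ge16$, take $r=\lfloor g/8\rfloor$. Then $(g+1)/12\le r\le u$ and $2r+2\le g/2$. Lemma~\ref{lem:rec} and the induction hypothesis give
\[
(g+1)^2M_u^2\le(150\cdot144+46\cdot12\cdot2\cdot1200)\rho^2\le1200^2\rho^2 .
\]

Now take $u=\lceil J/2\rceil\ge1$. Then $M_u\le C\rho/J$ and $L_{u-1}^{-1/2}\le C/J$, where $C$ denotes an absolute constant that may change from line to line. By \eqref{eq:energy}, some $h\le L_u$ satisfies $\kappa\|D_{T-h}\|^2\le\rho^2/L_u$. Hence
\begin{equation}\label{eq:DT}
\sqrt\kappa\,\|D_T\|\le\rho/\sqrt{L_u}+\sqrt2\,M_u\le C\rho/J .
\end{equation}
We have $\log\log T\le CJ$, $(\kappa\eta^2)^{-1}\le\beta/(\delta\eta)$ and $\rho^2\le2R^2/\delta$. This proves the bound on $\cG_T$.

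For the loss, $\Gamma\xi=U\xi-\xi$ has mean zero and norm at most $2R$. Since $U\Delta_T=\Delta_N+D_T$, inequality \eqref{eq:loss} gives, with $L=L_{u-1}$,
\begin{align*}
\eta|\bbE F(x_T)-F_\infty|&\le|\ip{\Gamma\xi,\Delta_N}|+3R\|D_T\|\\
&\le2R\|(E_L-E_0)\Delta_N\|+R\|Q_L\Gamma\xi\|+3\rho\sqrt\kappa\,\|D_T\| .
\end{align*}
The three terms are each at most $C\rho^2/J$, by \eqref{eq:fast}, Lemma~\ref{lem:tail} and \eqref{eq:DT} respectively. \qed

\section{Lower bound}\label{sec:lower}
By rescaling the losses, it suffices to treat $\beta=1$ and $\eta\le1$. The case $\eta\beta>1$ is included, because a $(1/\eta)$-smooth function is then $\beta$-smooth. All constants in this section may depend on $\eta$, but not on $T$.

We map each history of samples to a point on a sphere of radius $\cO(\sqrt{\log\log T})$, so that an SGD step adds the new sample to the history. Histories that differ in their last $T$ samples are sent to well-separated points. The map has $\cO(\log\log T)$ levels. Each level stores a difference between two histories for a while, and then passes it almost without loss to a much slower level. The separation lets us alter the $T$-th step without affecting the earlier ones.

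\subsection{Preliminary estimates}
For $q\ge0$, let $\mu_q=\exp(-1.1^q)$. Let $\Lambda_0,\Lambda_1,\dots$ be independent, with
\[
\bbP(\Lambda_q\ge l)=(1+\mu_q)^{-l}\qquad(l=0,1,2,\dots).
\]
Set $A_0=1$ and $A_{q+1}=A_q+\Lambda_q$. These variables serve only to define the coefficients
\[
\nu_q(i)=\bbP(A_q=i),\qquad\alpha_q(i)=\sqrt{\nu_q(i)},\qquad
\dot\alpha_q(i)=\alpha_q(i)-\alpha_q(i-1),
\]
and $\pi_q(k)=\bbP(A_q\le k<A_{q+1})$. Since $\bbP(\Lambda_q=l)=\mu_q\bbP(\Lambda_q>l)$, for $k\ge1$ we have
\begin{equation}\label{eq:pi}
\nu_{q+1}(k)=\mu_q\pi_q(k),\qquad \bbP(A_{q+1}>k)=\sum_{r=0}^{q}\pi_r(k)\ge(1+\mu_q)^{-k}.
\end{equation}
With $\mu=\mu_{q-1}$, the convolution formula is $\nu_q(i)=\sum_{m=1}^i\nu_{q-1}(m)\,\mu(1+\mu)^{m-i-1}$. It implies
\begin{equation}\label{eq:conv}
\nu_q(i)-\nu_q(i-1)=\mu\big(\nu_{q-1}(i)-\nu_q(i)\big),\qquad
\nu_q(i)\ge\mu(1+\mu)^{-i}\,\bbP(A_{q-1}\le i).
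\end{equation}
In particular $\nu_q(i-1)\le(1+\mu)\nu_q(i)$, so
\begin{equation}\label{eq:decay}
-\dot\alpha_q(i)\le\tfrac12\mu_{q-1}\alpha_q(i).
\end{equation}

\begin{lemma}\label{lem:fisher}
For all sufficiently large $q$,
\[
\bbE(1+\mu_q)^{4A_q}\le2,\qquad \sum_{i\ge1}\dot\alpha_q(i)^2(1+\mu_q)^i\le4\mu_{q+1}.
\]
\end{lemma}
\begin{proof}
With $t=(1+\mu_q)^4$ and $q$ large, the expectation equals $t\prod_{r<q}(1-(t-1)/\mu_r)^{-1}$. This tends to $1$ because $q\mu_q/\mu_{q-1}\to0$.

For the second claim, let $\mu=\mu_{q-1}$, $P_i=\bbP(A_{q-1}\le i)$ and $t_i=\nu_{q-1}(i)/P_i\le1$. By \eqref{eq:conv},
\[
\dot\alpha_q(i)^2\le\frac{(\nu_q(i)-\nu_q(i-1))^2}{\nu_q(i)}
\le\mu^2\nu_q(i)+\mu(1+\mu)^i\nu_{q-1}(i)\,t_i .
\]
By \eqref{eq:pi}, $\nu_{q-1}\le\mu_{q-2}$. Thus $t_i^2\le\sqrt{t_i}\le\sqrt{\mu_{q-2}/P_i}$, and
\[
\sum_i\nu_{q-1}(i)t_i^2\le\sqrt{\mu_{q-2}}\sum_i\frac{P_i-P_{i-1}}{\sqrt{P_i}}\le2\sqrt{\mu_{q-2}} .
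\]
Now use $\mu_q\le\mu$, the Cauchy--Schwarz inequality, and the first claim at $q$ and $q-1$. The required sum is at most
\[
2\mu^2+\mu\big(\bbE(1+\mu)^{4A_{q-1}}\big)^{1/2}\big(2\sqrt{\mu_{q-2}}\big)^{1/2}\le4\mu_{q-1}\mu_{q-2}^{1/4}.
\]
This is at most $4\mu_{q+1}$, since $1.1+0.25>1.1^3$.
\end{proof}

Fix $q_0\ge2$ so large that Lemma~\ref{lem:fisher} holds for all $q\ge q_0$, and
\begin{equation}\label{eq:q0}
\sum_{q\ge q_0-1}\mu_q\le\frac{\eta^2}{256},\qquad
\frac{34}{\eta}\sum_{q>r}\mu_q\le\frac{\mu_r}{r(r+1)}\quad\text{for all }r\ge q_0 .
\end{equation}
Let $q_1\ge q_0$ be minimal with $\mu_{q_1}\le1/(2T)$. Then $q_1=\cO(\log\log T)$. Put
\[
\varepsilon=\mu_{q_0},\qquad\theta=\frac1{1+\varepsilon},\qquad
a_0^2=\frac4{\varepsilon(1-\theta)^2},\qquad a_q^2=1+\frac1q\quad(q\ge q_0).
\]
Markov's inequality and Lemma~\ref{lem:fisher} give
\begin{equation}\label{eq:markov}
\bbP(A_{q_0}>k)\le2\theta^{2k}.
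\end{equation}

\subsection{Embedding the sample history}
A \emph{word} is an infinite sequence $s=(s_1,s_2,\dots)$ of distinct positive integers, called letters. We write $s[i,j]=(s_i,\dots,s_j)$, and $zs$ for $s$ with the letter $z$ prepended. Take an orthonormal family consisting of a vector $e_z$ for each letter $z$, and a vector $e_{q,w}$ for each $q_0\le q\le q_1$ and each finite string $w$. Define
\[
\psi_0(s)=a_0\sum_{i\ge1}\theta^{i-1}e_{s_i},\qquad
\psi_q(s)=a_q\sum_{i\ge1}\sum_{l\ge0}\alpha_q(i)\sqrt{\bbP(\Lambda_q=l)}\;e_{q,s[i,i+l]},
\]
and $\psi=\psi_0+\sum_{q=q_0}^{q_1}\psi_q$. For a word $u=zs$, set
\[
g(u)=\psi(s)-\psi(u),\qquad p(u)=\psi(s)-g(u)/\eta=\psi(u)-(\eta^{-1}-1)g(u).
\]
Let $g_q$ and $p_q$ be the components of $g$ and $p$ at level $q$. The letters of a word are distinct, so the norms of all these vectors do not depend on the word. Put
\[
S=2|\psi(s)|/\eta,\qquad \gamma=|g(u)|/\eta .
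\]
Then $1\le S=\cO(\sqrt{\log\log T})$, $\gamma\le S$ and $|p(u)|\le S$.

\begin{lemma}\label{lem:embed}
Let $u\ne u'$ be words whose longest common prefix has length $k\ge1$. Then
\[
\ip{g(u),\,p(u')-p(u)}\le0 .
\]
If $k\le T$, then also $|p(u)-p(u')|^2\ge1/8$.
\end{lemma}
\begin{proof}
We omit the argument $u$ and use a prime for $u'$. We also write $\pi_r=\pi_r(k)$. Since $|g_q|=|g_q'|$,
\begin{equation}\label{eq:Theta}
\Theta_q:=2\ip{g_q,p_q'-p_q}=2\ip{g_q,\psi_q'-\psi_q}+(\eta^{-1}-1)|g_q-g_q'|^2 .
\end{equation}

\emph{One level $q\ge q_0$.} The coefficient of $e_{q,u[i,i+l]}$ in $g_q$ is $-a_q\dot\alpha_q(i)\sqrt{\bbP(\Lambda_q=l)}$. The terms with $i+l\le k$ cancel in $g_q-g_q'$. Therefore
\begin{equation}\label{eq:chi}
|g_q-g_q'|^2\le4a_q^2\chi_q,\qquad
\chi_q:=\sum_{i\ge1}\dot\alpha_q(i)^2\,\bbP(\Lambda_q>k-i)\le4\mu_{q+1}\bbP(A_{q+1}>k).
\end{equation}
The last inequality uses $\bbP(\Lambda_q>k-i)\le(1+\mu_q)^{i-k}$, Lemma~\ref{lem:fisher} and \eqref{eq:pi}.

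Let $i'=i'(i,l)$ be the position at which the string $u[i,i+l]$ starts in $u'$. If it does not occur, set $i'=0$, so that $\alpha_q(i')=0$. Then
\[
\ip{g_q,\psi_q'-\psi_q}=a_q^2\sum_{l\ge0}\bbP(\Lambda_q=l)\sum_{i\ge1}\dot\alpha_q(i)\big(\alpha_q(i)-\alpha_q(i')\big).
\]
Because letters are distinct, there are three cases.
\begin{itemize}
\item If $i+l\le k$, then $i'=i$.
\item If $i\le k<i+l$, then $i'=0$. Indeed, an occurrence would have to start at position $i$, but $u_{k+1}\ne u'_{k+1}$.
\item If $i>k$, then $i'=0$ or $i'>k$. For fixed $l$, the nonzero values of $i'$ are distinct.
\end{itemize}
So only the terms with $i>(k-l)_+$ contribute. Telescoping gives
\[
2\sum_{i>(k-l)_+}\dot\alpha_q(i)\alpha_q(i)=-\nu_q(k-l)+\sum_{i>(k-l)_+}\dot\alpha_q(i)^2 .
\]
By \eqref{eq:decay} and the Cauchy--Schwarz inequality,
\[
-2\sum_{i>k}\dot\alpha_q(i)\alpha_q(i')\le\mu_{q-1}\sum_{i>k}\alpha_q(i)\alpha_q(i')\le\mu_{q-1}\bbP(A_q>k).
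\]
Averaging over $l$, we obtain
\[
2\ip{g_q,\psi_q'-\psi_q}\le a_q^2\big(-\nu_{q+1}(k)+\chi_q+\mu_{q-1}\bbP(A_q>k)\big).
\]
Together with \eqref{eq:pi}, \eqref{eq:Theta} and \eqref{eq:chi}, this yields
\begin{equation}\label{eq:level}
\Theta_q\le a_q^2\Big(-\mu_q\pi_q+\mu_{q-1}\sum_{r<q}\pi_r+\frac{16}{\eta}\mu_{q+1}\sum_{r\le q}\pi_r\Big).
\end{equation}

\emph{Sum over the levels.} Add \eqref{eq:level} over $q_0\le q\le q_1$, and recall that $a_q^2\le2$. For $q_0\le r\le q_1$, the coefficient of $\pi_r$ is at most
\[
-(a_r^2-a_{r+1}^2)\mu_r+\frac{34}{\eta}\sum_{q>r}\mu_q\le0,
\]
by \eqref{eq:q0}. For $r<q_0$, it is at most $\frac{34}\eta\sum_{q\ge q_0-1}\mu_q\le1$. By \eqref{eq:markov},
\begin{equation}\label{eq:sumlev}
\sum_{q=q_0}^{q_1}\Theta_q\le\bbP(A_{q_0}>k)\le2\theta^{2k}.
\end{equation}

\emph{Level $0$.} The letter $u_{k+1}$ has coefficient $a_0\theta^k$ in $\psi_0$, and at most $a_0\theta^{k+1}$ in $\psi_0'$. Hence $|\psi_0-\psi_0'|^2\ge4\theta^{2k}/\varepsilon$. Also $g_0=\varepsilon\psi_0-a_0(1+\varepsilon)e_{u_1}$, and $e_{u_1}$ is orthogonal to $\psi_0-\psi_0'$. Since $|\psi_0|=|\psi_0'|$ and $\varepsilon\le\eta/2$,
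\[
\Theta_0=\big(-\varepsilon+(\eta^{-1}-1)\varepsilon^2\big)|\psi_0-\psi_0'|^2\le-2\theta^{2k}.
\]
Adding this to \eqref{eq:sumlev} proves the first claim.

\emph{Separation.} Let $k\le T$. The strings $u[i,i+l]$ with $i\le k<i+l$ do not occur in $u'$, so $|\psi_q-\psi_q'|^2\ge\pi_q$. By \eqref{eq:markov} and \eqref{eq:pi},
\[
|\psi-\psi'|^2\ge\frac{4\theta^{2k}}{\varepsilon}+\sum_{q=q_0}^{q_1}\pi_q\ge\bbP(A_{q_1+1}>k)\ge1-k\mu_{q_1}\ge\frac12 .
\]
Combining this with \eqref{eq:chi} and \eqref{eq:q0} gives
\[
|g-g'|^2\le\varepsilon^2|\psi-\psi'|^2+32\sum_{q>q_0}\mu_q\le\frac{\eta^2}4|\psi-\psi'|^2 .
\]
Hence $|p-p'|\ge\frac12|\psi-\psi'|$, which proves the second claim.
\end{proof}

Let $u=zs$ be a word, and let $P$ be any convex combination of points $p(u')$ with $u_1'=z$. Since $\psi(s)-p(u)=g(u)/\eta$, Lemma~\ref{lem:embed} implies
\begin{equation}\label{eq:pyth}
|\psi(s)-P|^2\ge\gamma^2+|p(u)-P|^2 .
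\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{The losses.} Let $n=T^3$ and $s^0=(n+1,n+2,\dots)$. Put
\[
K=\frac1{32S},\qquad H=\frac{4S}{\eta},\qquad x_0=\psi(s^0).
\]
Adjoin orthonormal vectors $v_1,\dots,v_n$ that are orthogonal to all the previous ones. For each string $w$ of distinct letters of $[n]$, of length between $1$ and $T$, define a vertex as follows. It is $p(ws^0)$ if the length is less than $T$. It is the \emph{raised} vertex $p(ws^0)+Kv_{w_1}$ if the length is $T$. Let $C_z$ be the convex hull of the vertices with $w_1=z$, and define
\[
f(x;z)=\tfrac12\dist(x,C_z)^2-\frac H\eta\ip{v_z,x}.
\]
These losses are convex and $1$-smooth. We restrict them to the finite-dimensional span of $x_0$, the vertices and the $v_z$. The update is
\[
\phi_z(x)=(1-\eta)x+\eta\operatorname{proj}_{C_z}(x)+Hv_z .
\]
All iterates therefore lie in a ball of radius $\cO(S)$ about the origin. So $R=\cO(S)$, and all losses at all iterates are $\cO(S^2)$ in absolute value. Also $R>0$, since $x_1\ne x_0$.

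\emph{The trajectory.} For a string $w$ of $k$ distinct letters of $[n]$, put
\[
\zeta(w)=H\sum_{i=1}^k(1-\eta)^{i-1}v_{w_i}.
\]
We claim that
\begin{equation}\label{eq:traj}
\phi_{w_1}\circ\cdots\circ\phi_{w_k}(x_0)=\psi(ws^0)+\zeta(w)\qquad(k<T).
\end{equation}
This is clear for $k=0$. Suppose it holds for $w$. Let $z\in[n]$ be a letter not in $w$, and put $s=ws^0$ and $u=zs$. The vector $\zeta(w)$ is orthogonal to the span of $C_z$, so it does not affect the projection onto $C_z$. If $k+1<T$, then $p(u)\in C_z$, and \eqref{eq:pyth} shows that $\operatorname{proj}_{C_z}\psi(s)=p(u)$. Since $(1-\eta)\psi(s)+\eta p(u)=\psi(u)$, this proves \eqref{eq:traj} by induction.

If instead $k+1=T$, write $\operatorname{proj}_{C_z}\psi(s)=P+tKv_z$. Here $P$ is a convex combination of points $p(u')$, and $t$ is the total weight on raised vertices. The vertex $p(u)+Kv_z$ is at squared distance $\gamma^2+K^2$ from $\psi(s)$. By \eqref{eq:pyth}, it follows that $|p(u)-P|\le K$.

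Now $u$ has the letter $n+1$ in position $T+1$. The word $u'$ of an unraised vertex does not, so its common prefix with $u$ has length at most $T$. For any word $u'$, we have $\ip{p(u),p(u)-p(u')}=\frac12|p(u)-p(u')|^2$. Lemma~\ref{lem:embed} therefore gives
\[
\frac{1-t}{16}\le\ip{p(u),p(u)-P}\le SK=\frac1{32}.
\]
Thus $t\ge1/2$. Whenever $z_1,\dots,z_T$ are distinct, we conclude that
\begin{equation}\label{eq:spike}
b_T=\psi(z_1\cdots z_Ts^0)+y+\zeta_T+\eta tKv_{z_1},\qquad |y|\le K,\quad t\ge\tfrac12,
\end{equation}
where $\zeta_T=\zeta(z_1\cdots z_T)$ and $y$ is orthogonal to every $v_z$.

\emph{The gradients.} With probability at least $1-1/T$, the indices $z_0,z_1,\dots,z_T$ are distinct. On this event, the $v_{z_1}$-coordinate of $\nabla f(x;z_0)$ equals that of $x$. By \eqref{eq:traj} and \eqref{eq:spike},
\[
|\nabla f(b_T;z_0)-\nabla f(b_k;z_0)|\ge\eta K/2\qquad(1\le k<T).
\]
By \eqref{eq:avg}, some such $k$ has $\cG_k=\cO(S^2/T)$. The triangle inequality in $L^2$ gives, for large $T$,
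\begin{equation}\label{eq:Glow}
\sqrt{\cG_T}\ge\frac{\eta K}2\sqrt{1-1/T}-\cO(S/\sqrt T)\ge\frac{\eta}{128S}.
\end{equation}

\emph{The loss.} On the same event, the linear term of $f(\,\cdot\,;z_0)$ vanishes at $b_0,\dots,b_T$. For $k<T$, the vertex of the string $z_0z_1\cdots z_k$ shows that
\[
2f(b_k;z_0)\le\gamma^2+K^2+|\zeta_T|^2 .
\]
For $b_T$, use \eqref{eq:spike} and apply \eqref{eq:pyth} to the word $z_0z_1\cdots z_Ts^0$. This gives
\[
2f(b_T;z_0)\ge(\gamma-K)_+^2+|\zeta_T+\eta tKv_{z_1}|^2\ge\gamma^2-2SK+|\zeta_T|^2+4SK .
\]
Since $K\le S$, we get $f(b_T;z_0)-f(b_k;z_0)\ge SK/2=1/64$. Take expectations, average over $k<T$, and apply \eqref{eq:avg}. For large $T$,
\begin{equation}\label{eq:Flow}
\bbE F(x_T)-F_\infty\ge\frac1{64}-\cO\Big(\frac{S^2}{\sqrt T}\Big)\ge\frac1{128}.
\end{equation}
Finally, $R=\cO(S)$ and $S^2=\cO(\log\log T)$. So \eqref{eq:Glow} and \eqref{eq:Flow} give the two claimed bounds. \qed

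\section{Conclusion}\label{sec:conc}
Backward SGD does not need contraction in order to converge. For smooth convex losses, its gradients converge whenever SGD is bounded in mean square, and strict convexity of the objective makes its iterates converge as well. The dimension-free last-iterate rate toward the steady state is $\Theta(1/\log\log T)$, both for the backward gradients and for the forward expected loss.

Our upper and lower bounds match in $T$ and $R$ for each fixed value of $\eta\beta$. We have not determined the optimal dependence on $\eta\beta$. The hard instance depends on $T$, and its dimension may be as large as $T^{\cO(T)}$. It remains open whether a polynomial rate holds with a constant that is polynomial in the dimension.

\begin{thebibliography}{99}\small

\bibitem[Altschuler and Talwar(2023)]{AltschulerTalwar}
J.~M. Altschuler and K.~Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. In \emph{COLT}, 2023.

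\bibitem[Attia et~al.(2025)]{Attia}
A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv preprint, 2025.

\bibitem[Dherin et~al.(2025)]{Dherin}
B.~Dherin, B.~Avelin, A.~Karlsson, H.~Mazzawi, J.~Gonzalvo, and M.~Munn. How iteration order influences convergence and stability in deep learning. arXiv:2502.01557, 2025.

\bibitem[Diaconis and Freedman(1999)]{DiaconisFreedman}
P.~Diaconis and D.~Freedman. Iterated random functions. \emph{SIAM Review}, 41, 1999.

\bibitem[Dieuleveut et~al.(2020)]{DDB}
A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Edelstein(1972)]{Edelstein}
M.~Edelstein. The construction of an asymptotic center with a fixed-point property. \emph{Bulletin of the American Mathematical Society}, 78, 1972.

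\bibitem[Garrigos et~al.(2025)]{Garrigos}
G.~Garrigos, D.~Cortild, L.~Ketels, and J.~Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv preprint, 2025.

\bibitem[Hermer et~al.(2023)]{HLS}
N.~Hermer, D.~R. Luke, and A.~Sturm. Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. \emph{Journal of Convex Analysis}, 30, 2023.

\bibitem[Hundal(2004)]{Hundal}
H.~S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Analysis}, 57, 2004.

\bibitem[Letac(1986)]{Letac}
G.~Letac. A contraction principle for certain Markov chains and its applications. \emph{Contemporary Mathematics}, 50, 1986.

\bibitem[Propp and Wilson(1996)]{ProppWilson}
J.~G. Propp and D.~B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures \& Algorithms}, 9, 1996.

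\bibitem[Schliserman and Koren(2026)]{SK}
M.~Schliserman and T.~Koren. Preprint, 2026. Result quoted from \citet{ZZ}.

\bibitem[Wu(2005)]{Wu}
W.~B. Wu. Nonlinear system theory: Another look at dependence. \emph{Proceedings of the National Academy of Sciences}, 102, 2005.

\bibitem[Yu et~al.(2021)]{Yu}
L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A. Erdogdu. An analysis of constant step size SGD in the non-convex regime: Asymptotic normality and bias. In \emph{NeurIPS}, 2021.

\bibitem[Zhong and Zhou(2026)]{ZZ}
Y.~Zhong and J.~Zhou. Improved last-iterate bounds for SGD with and without replacement. arXiv preprint, November 2026.

\end{thebibliography}
\end{document}
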